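\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CDTW}{\mathrm{CDTW}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Time Warps Are Transport Maps:\\ Exact CDTW at a Cost Set by the Number of Extrema}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time series are often classified by their warping distance to labeled examples. Continuous Dynamic Time Warping (CDTW) is a natural choice when classes are generated by time deformations. It is considered hard to evaluate, and a fast transport-based surrogate has been proposed that vanishes whenever CDTW does. We show that the link with transport holds at every distance. For continuous signals with common end values, CDTW is the least area that must be flattened out of the two signals to make them warps of one another, and every optimal warp carries the optimal transport plan between the derivative masses that remain. We derive an exact algorithm whose cost depends on the numbers $k_s,k_\phi$ of monotone pieces and only logarithmically on the number $N$ of samples. After $O(N\log^2N)$ preprocessing of each signal separately, a comparison takes $O(k_sk_\phi\log^6N)$ operations. This is near-linear as soon as one signal has few extrema, however noisy the other is. For bounded signals with arbitrary end values, we obtain additive error $1/N$ in time $\tilde O(N\min\{k_s,k_\phi\})$. Under the Orthogonal Vectors Hypothesis, the factor $k_sk_\phi$ is essentially necessary even for approximation within a factor $N^{1-\varepsilon}$.
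\end{abstract}

\section{Introduction}

Nearest-neighbor rules built on a warping distance are standard tools for Time Series Classification \cite{bagnall}. They suit data such as heartbeats, gestures and speech, where signals of one class differ mainly in their timing. Their drawback is that each comparison optimizes over all alignments. Work on this cost follows three lines: (1) discrete, (2) continuous and (3) transport-based methods.

Discrete Dynamic Time Warping (DTW) \cite{sakoe} takes $O(N^2)$ operations for $N$ samples. This can be improved slightly \cite{gold}, but not by a power of $N$ under the Strong Exponential Time Hypothesis \cite{abw,bk}. Faster exact algorithms exist for series with few constant runs \cite{froese,bgmw} and for pairs at small distance \cite{kuszmaul,bgk}. Near-linear approximation is possible for packed curves, which include signals with few monotone pieces \cite{afpy}.

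Continuous methods replace the sum in DTW by a line integral \cite{buchin}. Approximation algorithms are given in \cite{mss,ergur}. Buchin, Nusser and Wong \cite{bnw} gave the first exact algorithm. It takes $O(N^5)$ operations and applies to piecewise linear signals whose slopes are all $\pm1$. We know of no published exact polynomial-time algorithm for arbitrary slopes, which is the case of an interpolated time series.

Finally, Aldroubi, D\'iaz Mart\'in, Medri, Pas, Rohde and Rubaiyat \cite{source} model a class as the set of warps of a few templates, and classify with CDTW. To avoid its cost, they introduce a divergence $d_T$ that aligns $s$ with $\phi$ by transporting the normalized density $|s'|$ to the normalized density $|\phi'|$, in $O(N\log N)$ operations. They prove that $d_T$ vanishes on matching signals, and observe that in this case the warp traces a transport map. Their guarantees do not cover signals that fail to match exactly.

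In this article, we ask whether optimal warping is still a transport problem when the match is imperfect, and whether CDTW itself can be computed at the price of its surrogate. The answer to the first question is yes, once some of the derivative mass is discarded. The answer to the second is yes, up to logarithmic factors, for templates with a bounded number of extrema. That number is finite for every signal allowed in \cite{source}. Warping leaves it unchanged, and sampling cannot increase it.

\medskip
\textbf{Summary of contributions:}
\begin{itemize}
\item For all continuous signals with common end values, CDTW is an area edit distance and its optimal paths carry transport plans. Theorem \ref{thm:flat}.
\item For such signals given by $N$ samples, CDTW can be evaluated exactly in $O(k_sk_\phi\log^6N)$ operations after near-linear preprocessing of each signal. Theorem \ref{thm:exact}. Arbitrary end values are handled with a prescribed additive error. Theorem \ref{thm:ends}.
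\item The dependence on $k_sk_\phi$ is conditionally optimal, even for very coarse approximation. Theorem \ref{thm:lower}.
\end{itemize}

Several ingredients are borrowed. The shape of an optimal path over one pair of linear segments is described in \cite{mss,bnw}, whereas Theorem \ref{thm:flat} is a global statement. Treating isotonic regression one level at a time is classical \cite{barlow}. We use Monge matrix searching \cite{smawk} and the merging rule for scheduling two chains \cite{sidney}. The layout of our lower bound follows Bringmann \cite{bringmann}; see \cite{wang} for hardness of approximating discrete DTW.

\medskip
\textbf{Organization of the paper:} Section \ref{sec:prelim} fixes the definitions. Sections \ref{sec:model} and \ref{sec:alg} state the results, and Section \ref{sec:proofs} proves them. Section \ref{sec:app} describes a data structure used by the algorithm.

\medskip
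\textbf{Keywords:} Continuous Dynamic Time Warping, Optimal Transport, Isotonic Regression, Signal Classification.

\section{Preliminaries}\label{sec:prelim}

\subsection{The CDTW divergence}

A \emph{signal} is a continuous function $[0,1]\to\R$. A \emph{warping path} is a continuous curve $\gamma=(g_1,g_2)$ from $(0,0)$ to $(1,1)$ with nondecreasing coordinates. We parametrize it by $t=g_1+g_2\in[0,2]$ and write $S=s\circ g_1$ and $\Phi=\phi\circ g_2$.

\begin{definition}[CDTW]
\[
\CDTW(s,\phi)=\min_\gamma\int_0^2|S-\Phi|\,dt=\min_\gamma\int|S-\Phi|\,(dg_1+dg_2).
\]
\end{definition}

The minimum exists by the Arzel\`a--Ascoli theorem. In \cite{source} the infimum is over a class of piecewise $C^1$ paths. That class contains the polygonal paths, which are uniformly dense, so the value is the same.

Points of the square are ordered coordinatewise. For $p\le q$, let $C(p,q)$ be the least cost of a path from $p$ to $q$. We write $s\sim\phi$ if $S=\Phi$ along some warping path. The signals have \emph{common end values} if $s(0)=\phi(0)$ and $s(1)=\phi(1)$, which is automatic when $s\sim\phi$.

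\subsection{One-dimensional optimal transport}

Let $\mu,\nu$ be nonatomic measures on $[0,1]$ of equal finite mass, with distribution functions $F_\mu,F_\nu$. For the quadratic cost, the optimal plan is the unique coupling supported on a nondecreasing curve. It is induced by the map $F_\nu^\dagger\circ F_\mu$, where $\dagger$ denotes the generalized inverse \cite[Chapter 2]{santambrogio}. The divergence $d_T$ uses this map for the normalizations of $|s'|\,dx$ and $|\phi'|\,dy$.

\subsection{Sampled signals}

A \emph{sampled signal} is a piecewise linear signal with at most $N$ vertices, at arbitrary times. We exclude constant signals, since $\CDTW(c,\phi)=\|\phi-c\|_1+\min|\phi-c|$.

When we speak of order or monotonicity for a sampled signal, a maximal interval on which it is constant counts as one point. Integrals are always taken in the original time. This convention loses nothing: such an interval is crossed at no cost from a point where $s=\phi$, and the flattenings defined below are constant on it.

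The \emph{turning points} of a sampled signal are $0$, $1$ and its local extrema. They cut $[0,1]$ into \emph{pieces} on which it is strictly monotone. Let $k_s,k_\phi$ be the numbers of pieces, and let $\chi\le k_sk_\phi$ count the pairs of pieces, one from each signal, whose ranges intersect. For sampled signals, $s\sim\phi$ holds exactly when the sequences of turning values agree, that is, when the arc-length parametrizations agree.

\medskip
\textbf{Computational cost:} We count comparisons and the four arithmetic operations. The notation $\tilde O$ hides polylogarithmic factors.

\section{Flattened Signals and Optimal Warps}\label{sec:model}

\begin{definition}[Flattening]
A \emph{flattening} of $s$ is a continuous function $\tilde s$ that agrees with $s$ at both ends of its domain and is locally constant on $\{\tilde s\ne s\}$.
\end{definition}

Thus $\tilde s$ is obtained by replacing some excursions of $s$ above or below a level by horizontal chords.

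\begin{theorem}[Proof in Section \ref{pf:flat}]\label{thm:flat}
Let $s,\phi$ be signals with common end values, and let $\gamma$ be any optimal path.
\begin{enumerate}
\item[(a)] On each maximal interval where $S\neq\Phi$, the path is a horizontal or a vertical segment.
\item[(b)] With the minimum taken over flattenings,
\begin{equation}\label{eq:edit}
\CDTW(s,\phi)=\min\big\{\|s-\tilde s\|_1+\|\phi-\tilde\phi\|_1:\ \tilde s\sim\tilde\phi\big\}.
\end{equation}
Some minimizing pair satisfies $\tilde s\circ g_1=\tilde\phi\circ g_2$.
\item[(c)] Suppose that $s,\phi$ are absolutely continuous. For the pair in (b), put $A=\{\tilde s=s\}$ and $B=\{\tilde\phi=\phi\}$. Then $|s'|1_A\,dx$ and $|\phi'|1_B\,dy$ have equal mass, and their optimal transport plan is supported on $\gamma$.
\end{enumerate}
\end{theorem}

The alignment behind $d_T$ keeps all the derivative mass and rescales it. An optimal alignment discards part of the mass, pays the corresponding area, and transports the rest.

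\medskip
\noindent\textbf{Examples:} If $\phi$ is monotone, its only flattening is itself. Then CDTW is the error of the $L^1$ isotonic regression of $s$ with fixed end values, whatever the timing of $\phi$. If $s,\phi$ are triangular pulses on $[0,1]$ of heights $a>b>0$, the best choice is $\tilde s=\min\{s,b\}$, and $\CDTW(s,\phi)=(a-b)^2/(2a)$.

\begin{remark}
The same proof applies to the cost $\rho(|S-\Phi|)$ for any continuous, strictly increasing $\rho$ with $\rho(0)=0$, such as the square. The norm $\|s-\tilde s\|_1$ is then replaced by $\int\rho(|s-\tilde s|)$, and likewise for $\phi$.
\end{remark}

\section{Exact Evaluation and Classification}\label{sec:alg}

\begin{theorem}[Proof in Sections \ref{pf:mono}--\ref{pf:path}]\label{thm:exact}
A sampled signal can be preprocessed in $O(N\log^2N)$ operations so that the following holds. For any two preprocessed signals with common end values, $\CDTW(s,\phi)$ can be computed exactly and deterministically in
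\[
O\big((k_s+k_\phi+\chi)\log^6N\big)\le O\big(k_sk_\phi\log^6N\big)
\]
operations.
\end{theorem}

Algorithm \ref{alg} gives an outline. Its terms are defined in Section \ref{pf:graph}.

\begin{algorithm}[H]
\caption{Exact CDTW}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} Sampled signals $s,\phi$ with common end values
\STATE \textbf{Output:} $\CDTW(s,\phi)$
\STATE For each signal separately, find its marks and build the structure of Section \ref{sec:app}
\STATE List the nodes: the pairs $(x,y)$ with $s(x)=\phi(y)$ and $x$ or $y$ a mark
\STATE Weight the arcs implicitly by the isotonic regression errors \eqref{eq:iso}
\STATE Relax the arcs in batches (Lemma \ref{lem:batch}), in the order given in Section \ref{pf:path}
\STATE \textbf{return} the distance from $(0,0)$ to $(1,1)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Arbitrary end values - Proof in Section \ref{pf:ends}]\label{thm:ends}
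Let $s,\phi$ be sampled signals, let $\Delta=|s(0)-\phi(0)|+|s(1)-\phi(1)|$, and let $\eta>0$. A number in $[\CDTW(s,\phi),\CDTW(s,\phi)+\eta]$ can be computed in
\[
\tilde O\big(N+k_sk_\phi+\min\{k_s,k_\phi\}\,\Delta/\eta\big)
\]
operations.
\end{theorem}

For $\eta=1/N$ and bounded signals this is $\tilde O(N\min\{k_s,k_\phi\})$. The quadratic-time weighted DTW used in \cite{source} is shown there to approximate CDTW to the same order for Lipschitz signals. We do not know whether unequal end values can be handled exactly in comparable time.

\medskip
\noindent\textbf{Classification cost:} Consider $M$ preprocessed training signals with at most $k$ pieces each, and a test signal $s$ with the same end values. Its exact CDTW nearest neighbor is found in $\tilde O(N+Mkk_s)$ operations. For bounded $k$ and $k_s$ this is $\tilde O(N+M)$, against $O(MN\log N)$ for $d_T$ and $O(MN^2)$ for DTW. If noise gives the test signal as many extrema as samples, the cost is still $\tilde O(MkN)$.

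\medskip
The Orthogonal Vectors Hypothesis (OVH) concerns two sets of $n$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2n\rceil$. It asserts that, for every $\delta>0$, no $O(n^{2-\delta})$-time algorithm decides whether some vector of the first set is orthogonal to some vector of the second. It follows from the Strong Exponential Time Hypothesis \cite{williams}.

\begin{theorem}[Optimality - Proof in Section \ref{pf:lower}]\label{thm:lower}
Assume OVH and fix $\varepsilon\in(0,1)$. No algorithm preprocesses each signal separately in time polynomial in $N$ and then approximates CDTW within a factor $N^{1-\varepsilon}$ in time $(k_sk_\phi)^{1-\varepsilon}N^{o(1)}$. This holds for uniformly sampled signals with common end values and samples in $\{-1,0,\dots,4\}$.
\end{theorem}

\section{Formal Statements and Proofs}\label{sec:proofs}

\subsection{Optimal paths and flattenings}\label{pf:flat}

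\begin{lemma}\label{lem:L}
Let $\gamma$ be optimal for two signals with arbitrary end values, and let $t_1<t_2$.
\begin{enumerate}
\item[(a)] Suppose that $S>\Phi$ on $(t_1,t_2)$ and $S\ge v\ge\Phi$ on $[t_1,t_2]$. Suppose also that $S(t_1)=\Phi(t_2)=v$ or $\Phi(t_1)=S(t_2)=v$. Then on $[t_1,t_2]$ either $g_2$ is constant and $\Phi\equiv v$, or $g_1$ is constant and $S\equiv v$.
\item[(b)] If $S>\Phi$ on $[t_1,t_2]$, then $\min_{[t_1,t_2]}S>\max_{[t_1,t_2]}\Phi$.
\end{enumerate}
The same holds with the two signals exchanged.
\end{lemma}

\begin{proof}
(a) Join $\gamma(t_1)$ to $\gamma(t_2)$ by two axis-parallel segments, in the order for which the resting signal always has value $v$. This costs $\int(S-v)\,dg_1+\int(v-\Phi)\,dg_2$. The cost of $\gamma$ on $[t_1,t_2]$ exceeds this by
\[
\int(S-v)\,dg_2+\int(v-\Phi)\,dg_1,
\]
so both of these nonnegative integrals vanish. Hence $g_2$ is locally constant on $U=\{S>v\}$, and $g_1$ is locally constant on $V=\{\Phi<v\}$. The open sets $U,V$ cover $(t_1,t_2)$. They are disjoint because $g_1+g_2=t$. By connectedness, one of them is empty.

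(b) The function $t\mapsto\min_{[t_1,t]}S-\max_{[t_1,t]}\Phi$ is continuous and positive at $t_1$. Suppose that it vanishes at some $t$, and let $v$ be the common value of the minimum and the maximum. Choose $r,r'\in[t_1,t]$ with $S(r)=v=\Phi(r')$. Since $S>\Phi$, we have $r\ne r'$. Part (a), applied between $r$ and $r'$, gives $S=\Phi$ at one of these two times. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
(a) Let $(a,b)$ be a component of $\{S\ne\Phi\}$, say with $S>\Phi$. Lemma \ref{lem:L}(b) and continuity give $\min_{[a,b]}S\ge\max_{[a,b]}\Phi$. Since $S=\Phi$ at $a$ and at $b$, these four end values equal one number $v$, and $S\ge v\ge\Phi$ on $[a,b]$. Now apply Lemma \ref{lem:L}(a).

(b) On the $x$-interval of each horizontal segment from (a), replace $s$ by its value at the ends. Do the same to $\phi$ on the vertical segments. The intervals are disjoint, so uniform continuity shows that the resulting $\tilde s,\tilde\phi$ are continuous. They are flattenings. A time interior to one of the $x$-intervals is visited only along the corresponding segment, and likewise for $y$. Hence $\tilde s\circ g_1=\tilde\phi\circ g_2$, and $\gamma$ costs $\|s-\tilde s\|_1+\|\phi-\tilde\phi\|_1$.

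Conversely, let $\tilde s\circ g_1=\tilde\phi\circ g_2=\psi$ for some flattenings and some path. If $S(t)\ne\psi(t)$ or $\Phi(t)\neq\psi(t)$, then $\psi$ is constant near $t$. Thus $S=\Phi=\psi$ outside the interiors of the maximal intervals $[a,b]$ on which $\psi$ is constant. On each such interval, replace the path by a horizontal segment followed by a vertical one. The new portion costs
\[
\int_{g_1(a)}^{g_1(b)}|s-\tilde s|+\int_{g_2(a)}^{g_2(b)}|\phi-\tilde\phi|.
\]
Summing over the intervals proves \eqref{eq:edit}.

(c) The integral of $s'$ over each component of the complement of $A$ is zero, so $\tilde s(x)=s(0)+\int_0^xs'1_A$. The same holds for $\tilde\phi$. Let $\Lambda(t)$ be the variation of $\tilde s\circ g_1=\tilde\phi\circ g_2$ on $[0,t]$. Then
\[
\int_0^{g_1(t)}|s'|1_A=\Lambda(t)=\int_0^{g_2(t)}|\phi'|1_B.
\]
So the image of $d\Lambda$ under $\gamma$ is a coupling of the two measures, supported on a nondecreasing curve.
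\end{proof}

Nothing here depends on the domains being $[0,1]$. Formula \eqref{eq:edit} therefore gives $C(p,q)$ whenever $p\le q$ are points at which $s=\phi$.

\subsection{Monotone flattenings}\label{pf:mono}

For $x\le x'$, let $I_s(x,x')$ be the least $L^1$ distance from $s|_{[x,x']}$ to a monotone flattening of this restriction. We treat $s(x)\le s(x')$; the other case follows by passing to $-s$. Let $A_v(t)$ and $B_v(t)$ be the amounts of time in $[0,t]$ during which $s>v$ and $s\le v$, respectively. Define
\[
G_v=A_v-B_v,\qquad m_X(v)=\min_{t\in X}G_v(t),\qquad P(t)=\int_0^t|s-s(t)|,
\]
\[
K(x,x';u,u')=\int_u^{u'}m_{[x,x']}(v)\,dv.
\]
For $t\le t'$, the difference $G_v(t)-G_v(t')$ is nondecreasing in $v$. Taking a maximum over $t'$ and a minimum over $t$ gives
\begin{equation}\label{eq:order}
m_X-m_Y\text{ is nondecreasing whenever }\max X\le\min Y.
\end{equation}

\begin{lemma}\label{lem:iso}
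If $c=s(x)\le c'=s(x')$, the minimum defining $I_s$ is attained, and
\begin{equation}\label{eq:iso}
I_s(x,x')=P(x')-P(x)+K(x,x';c,c').
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ be continuous and nondecreasing from $c$ to $c'$. For $c\le v<c'$, let $t_v$ be the last time with $f\le v$. The set where exactly one of $s,f$ exceeds $v$ has measure
\[
\begin{cases}
B_v(x')-B_v(x),&v<c,\\
G_v(t_v)+B_v(x')-A_v(x),&c\le v<c',\\
A_v(x')-A_v(x),&v\ge c'.
\end{cases}
\]
Integrate in $v$ and use $P(t)=\int_{v<s(t)}B_v(t)\,dv+\int_{v>s(t)}A_v(t)\,dv$. The result is
\[
\int_x^{x'}|s-f|=P(x')-P(x)+\int_c^{c'}G_v(t_v)\,dv.
\]
This proves the lower bound in \eqref{eq:iso}.

For $c<v<c'$, let $\theta_v$ be the first minimizer of $G_v$ on $[x,x']$. It is nondecreasing in $v$, because $G_v-G_w$ is a nondecreasing function of time for $v<w$. The function $G_v$ strictly decreases where $s<v$ and strictly increases where $s>v$. Since $s(x)<v<s(x')$, it follows that $s(\theta_v)=v$. In particular $\theta_v$ is strictly increasing.

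Put $f(t)=c+|\{v\in(c,c'):\theta_v<t\}|$. This function is continuous, equals $s$ on the closure of $\{\theta_v\}\cup\{x,x'\}$, and is locally constant elsewhere. So it is a monotone flattening, and $t_v=\theta_v$ for almost every $v$.
\end{proof}

Section \ref{sec:app} proves the following.

\begin{proposition}\label{prop:oracle}
After $O(N\log^2N)$ preprocessing of a sampled signal, any value of $P$ or $K$ can be computed in $O(\log^3N)$ operations.
\end{proposition}

\subsection{Reduction to a graph with few nodes}\label{pf:graph}

Fix for each sampled signal a finite set of \emph{seeds} that contains its turning points. For Theorem \ref{thm:exact}, the seeds are just the turning points.

\begin{definition}
The \emph{marks} of a signal are its seeds, together with the nearest earlier and the nearest later time, when they exist, at which the signal takes the same value as at a given seed.

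A \emph{node} is a pair $(x,y)$ such that $s(x)=\phi(y)$ and $x$ or $y$ is a mark.

Two distinct nodes $(x,y)\le(x',y')$ are joined by an \emph{arc} if $[x,x']$ lies in one piece of $s$ or $[y,y']$ lies in one piece of $\phi$. Its weight is $I_s(x,x')+I_\phi(y,y')$.
\end{definition}

At least one of the two terms in a weight is zero, so an arc flattens only one signal.

\begin{proposition}\label{prop:graph}
Let $p\le q$ be nodes, each having a coordinate that is a seed. Then $C(p,q)$ is the least weight of a chain of arcs from $p$ to $q$.
\end{proposition}

\begin{proof}
Given a chain, concatenate the best monotone flattenings along its arcs. The two resulting flattenings pass monotonically through the same sequence of values, so they are equivalent. By \eqref{eq:edit}, $C(p,q)$ is at most the weight of the chain.

For the converse, take a minimizing pair $\tilde s,\tilde\phi$ between $p$ and $q$. Each component of $\{\tilde s\neq s\}$ contains a turning point, so there are finitely many, and likewise for $\phi$. The two flattenings have a common arc-length parametrization $\psi:[0,L]\to\R$. Let $X(z)$ and $Y(z)$ be the closed intervals of times that correspond to $z\in[0,L]$. At their endpoints, $s$ and $\phi$ take the value $\psi(z)$.

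We say that $s$ has a \emph{flat} at $z$ if $X(z)$ is not a single point, and similarly for $\phi$. A \emph{stop} is a value of $z$ at which some signal has a flat, or one of the values $0,L$. Its \emph{entry} is $(\min X(z),\min Y(z))$ and its \emph{exit} is $(\max X(z),\max Y(z))$. Consecutive stops are joined by a \emph{link}. This is the curve from the exit of the first to the entry of the second, both included, along which $s=\tilde s=\tilde\phi=\phi$.

\medskip
\textbf{Step 1: Two exchange rules.} Suppose that $s(x^*)\ge w>c=\psi(z)$ for some $x^*\in X(z)$. On $X(z)$, replace the constant $c$ by
\[
t\mapsto\max\big\{c,\ \min\{w,\ \text{the minimum of $s$ between $t$ and $x^*$}\}\big\}.
\]
This function rises from $c$ to $w$ and falls back to $c$. It is locally constant where it differs from $s$, and it is at most $s$ where it exceeds $c$. So we obtain a flattening with one added bump and strictly smaller cost. Dips can be added in the same way. Minimality now gives two rules.
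\begin{enumerate}
\item[(E1)] The restrictions $s|_{X(z)}$ and $\phi|_{Y(z)}$ do not both exceed $\psi(z)$, and do not both fall below it. Otherwise we could add equal bumps or equal dips to both flattenings.
\item[(E2)] If $z_1<z_2$ and $\psi$ increases from $u$ to $v$ on $[z_1,z_2]$, then $\max_{X(z_1)}s<v$ or $\min_{Y(z_2)}\phi>u$. Otherwise we could add a bump up to $v$ on $X(z_1)$ and a dip down to $u$ on $Y(z_2)$. In both flattenings the passage $u\to v$ would become $u\to v\to u\to v$, so they would remain equivalent.
\end{enumerate}

\textbf{Step 2: If both signals have a flat at $z$, its entry and exit are nodes.} Suppose the exit is not a node. Then $z<L$, and neither coordinate of the exit is a turning point. The signals agree along the link that follows, so they pass through the exit in the same direction. Just before it, within their flats, they lie on the same side of $\psi(z)$. This contradicts (E1). The entry is symmetric.

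\medskip
\textbf{Step 3: If a link contains no node, the same signal has a flat at both of its ends, and the other has a flat at neither.} Let the link join the stops $z_1<z_2$. By Step 2, and since $p,q$ are nodes, exactly one signal has a flat at each end. No coordinate along the link is a turning point. After negating or exchanging the signals if necessary, a counterexample has both signals increasing from $u$ to $v$ along the link, a flat of $s$ at $z_1$, and a flat of $\phi$ at $z_2$.

The two alternatives in (E2) are interchanged by reversing time, negating both signals and exchanging them. We may therefore assume $\alpha:=\max_{X(z_1)}s<v$. Let $x^*$ be the last point of $X(z_1)$, other than its right endpoint, at which $s=\alpha$. The next time at which $s=\alpha$ lies on the link. As the link has no node, $x^*$ is not a seed, and in particular not a turning point. Hence $x^*$ is the left endpoint of $X(z_1)$, and $s$ decreases through it.

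Let $y$ be the single point of $Y(z_1)$. If $z_1=0$, then $p=(x^*,y)$, so $y$ is a seed. If $z_1>0$, then $\psi$ decreases into $z_1$ and increases out of it, so $y$ is a turning point. In both cases the link starts at a node, a contradiction.

\medskip
\textbf{Step 4: Cutting at the nodes.} List in order $p$, $q$ and all nodes that lie on links. Consider the portion between two consecutive entries $(x,y)$ and $(x',y')$ of this list.

Suppose it contains a stop at which both signals have a flat. By Step 2, the portion is exactly this stop. One of $x,y$ is a mark, so one of $(x,y')$ and $(x',y)$ is a node. The two arcs through that node have total weight equal to the cost of the portion.

Otherwise, Step 3 shows that all flats in the portion belong to one signal, say $s$. Then $\tilde\phi=\phi$ on $[y,y']$. A turning point of $\phi$ inside $(y,y')$ would give a further node in the list, so $[y,y']$ lies in one piece. It follows that $\tilde s$ is monotone on $[x,x']$. The two nodes are therefore joined by an arc whose weight is at most the cost of the portion.
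\end{proof}

When the seeds are the turning points, there are $O(\chi)$ nodes. Indeed, a turning point produces at most three marks, all with its value, and each of them forms at most one node with each piece of the other signal whose range contains that value. The number of arcs can be much larger, so we handle them implicitly.

\subsection{Finding the shortest chain}\label{pf:path}

A matrix is \emph{Monge} if $H_{ij}+H_{i'j'}\le H_{ij'}+H_{i'j}$ for $i<i'$ and $j<j'$. The row minima of an $a\times b$ Monge matrix can be found with $O(a+b)$ evaluations of entries and $O(a+b)$ other operations \cite{smawk}.

We need two properties of $K$. For $x\le\pi\le x'$ and $u\le u'$, \eqref{eq:order} gives
\begin{equation}\label{eq:split}
K(x,x';u,u')=\min_{u\le w\le u'}\big[K(x,\pi;u,w)+K(\pi,x';w,u')\big].
\end{equation}
For intersecting intervals $X,Y$, we have $m_{X\cup Y}=\min\{m_X,m_Y\}$ and $m_{X\cap Y}\ge\max\{m_X,m_Y\}$. Hence
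\begin{equation}\label{eq:monge}
m_X+m_Y\le m_{X\cup Y}+m_{X\cap Y}.
\end{equation}

\begin{lemma}\label{lem:batch}
Fix a time $\pi$. Consider sources $\sigma$, with times $x_\sigma\le\pi$, levels $c_\sigma$ and labels $D_\sigma$, and targets $\tau$, with times $x_\tau\ge\pi$ and levels $c_\tau$. Suppose there are $r\ge2$ of them in total. The numbers
\[
\min_{\sigma:\ c_\sigma\le c_\tau}\big[D_\sigma+K(x_\sigma,x_\tau;c_\sigma,c_\tau)\big]
\]
can be found for all $\tau$ with $O(r\log^2r)$ evaluations of $K$ and as many other operations.
\end{lemma}

\begin{proof}
Pairs with $c_\sigma=c_\tau$ contribute $D_\sigma$ and are handled by sorting. Let $w_0<w_1<\cdots$ be the distinct levels, and call $[w_{j-1},w_j]$ \emph{slab} $j$. Put
\[
f_\sigma(w)=D_\sigma+K(x_\sigma,\pi;c_\sigma,w)\quad(w\ge c_\sigma),\qquad
h_\tau(w)=K(\pi,x_\tau;w,c_\tau)\quad(w\le c_\tau).
\]
By \eqref{eq:split}, we must minimize $f_\sigma(w)+h_\tau(w)$ over $\sigma$ and over $w$ in a slab contained in $[c_\sigma,c_\tau]$. Enlarging $X$ can only decrease $m_X$. So, on common domains,
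\begin{equation}\label{eq:mono}
\begin{aligned}
&f_\sigma-f_{\sigma'}\text{ is nonincreasing if }x_\sigma\le x_{\sigma'},\\
&h_\tau-h_{\tau'}\text{ is nonincreasing if }x_\tau\le x_{\tau'}.
\end{aligned}
\end{equation}

\textbf{Step 1: Few sources matter in each slab.} Build a balanced binary tree over the slabs. Place each source at $O(\log r)$ vertices whose ranges partition the slabs above $c_\sigma$. Then process the tree from the root.

At an internal vertex, let $w$ be the level that separates its children. Among the sources placed at or passed to the vertex, find one, $\sigma^*$, that minimizes $f_\sigma(w)$. Pass $\sigma^*$ to both children. Pass the sources with $x_\sigma<x_{\sigma^*}$ to the upper child, and the remaining ones to the lower child. By \eqref{eq:mono}, a source withheld from a child is nowhere better than $\sigma^*$ on that child's range.

Let $\mathcal S_j$ be the list that results at slab $j$. At every $w$ in the slab, the minimum of $f_\sigma(w)$ over all $\sigma$ with $c_\sigma\le w_{j-1}$ is attained in $\mathcal S_j$. Each vertex duplicates only one source. Hence $\sum_j|\mathcal S_j|=O(r\log r)$, and this step uses $O(r\log^2r)$ evaluations.

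\medskip
\textbf{Step 2: A Monge matrix.} The columns are the pairs $(j,\sigma)$ with $\sigma\in\mathcal S_j$, ordered by increasing $j$ and then by decreasing $x_\sigma$. The rows are the targets, ordered by decreasing $x_\tau$. When $w_j\le c_\tau$, define
\begin{align*}
H_{\tau,(j,\sigma)}&=\min_{w_{j-1}\le w\le w_j}\big[f_\sigma(w)+h_\tau(w)\big]\\
&=f_\sigma(w_{j-1})+K(x_\sigma,x_\tau;w_{j-1},w_j)+h_\tau(w_j).
\end{align*}
The second equality is \eqref{eq:split}, so each entry takes three evaluations.

The Monge inequality holds whenever its four entries are defined. For two columns in the same slab, it follows by integrating \eqref{eq:monge}. For columns in different slabs, let $\tau$ precede $\tau'$. Let $w$ be optimal for $\tau'$ in the earlier column, and let $w'$ be optimal for $\tau$ in the later one. Then $w\le w'$, and \eqref{eq:mono} gives
\[
h_\tau(w)+h_{\tau'}(w')\le h_\tau(w')+h_{\tau'}(w).
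\]
Adding the two $f$-terms proves the inequality.

Each row is defined on a prefix of the columns, which splits into $O(\log r)$ dyadic blocks. For each block, apply Monge searching to the rows whose decomposition uses it. The total number of evaluations is $O(r\log^2r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
In preprocessing, apply Proposition \ref{prop:oracle} to the signal and to its negative. Find the marks by binary search with range minima and maxima. Given two signals, list the $O(\chi)$ nodes by sweeping through the turning values in order, locating each node in its piece by binary search. By Proposition \ref{prop:graph}, it remains to compute distances from $(0,0)$.

Give this node the label $0$ and all others the label $\infty$. To \emph{relax} an arc is to lower the label of its head to the label of its tail plus its weight, if that is smaller.

Consider the nodes whose $y$-coordinate lies in a fixed increasing piece of $\phi$. Two of them are joined by an arc exactly when $x<x'$ and $s(x)\le s(x')$, and its weight is \eqref{eq:iso}. Thus Lemma \ref{lem:batch} relaxes all such arcs from a set of nodes with $x\le\pi$ to a set with $x\ge\pi$. We subtract $P$ from the source labels and add $P$ at the targets. For a decreasing piece, use $-s$.

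We process a closed range of consecutive pieces of $s$ recursively. If it has several pieces, split it at its middle turning point $\pi$ and do the following.
\begin{enumerate}
\item Process the left half.
\item For each piece of $\phi$, relax the arcs within that piece from the left half to the right half.
\item Process the right half.
\end{enumerate}
If the range is one piece of $s$, run the same recursion over the pieces of $\phi$, with the roles exchanged, on the nodes of that range. Ranges without nodes are skipped. Within a single pair of pieces, arcs exist only if the two directions agree, and they have weight zero, so a running minimum relaxes them all.

A chain within a range consists of arcs in the left half, at most one arc that straddles $\pi$, and arcs in the right half. A straddling arc does not lie in one piece of $s$, so it lies in one piece of $\phi$ and is relaxed in step 2. The inner recursion is analogous. By induction, the arcs of every chain are relaxed in their order along the chain. Every finite label is the weight of a chain, so the final labels are the distances.

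Each node takes part in $O(1)$ batches at each of the $O(\log N)$ depths. Lemma \ref{lem:batch} and Proposition \ref{prop:oracle} give a total of $O((k_s+k_\phi+\chi)\log^6N)$ operations.
\end{proof}

The same procedure works with additional seeds and arbitrary initial labels. Its cost is then $\tilde O(k_s+k_\phi+Z)$ for $Z$ nodes.

\subsection{Arbitrary end values}\label{pf:ends}

\begin{proof}[Proof of Theorem \ref{thm:ends}]\,

\textbf{Step 1: Separated ranges.} Suppose that $\min_{[0,a]}s\ge\max_{[0,b]}\phi$. Let $\check s$ be the convex minorant of $s$ on $[0,a]$, and let $\hat\phi$ be the concave majorant of $\phi$ on $[0,b]$. We claim that
\begin{multline}\label{eq:hull}
C\big((0,0),(a,b)\big)=\int_0^as-\int_0^b\phi+b\,s(0)-a\,\phi(0)\\
+\int_0^a\!\!\int_0^b\min\{\check s'(x),-\hat\phi'(y)\}\,dy\,dx.
\end{multline}
A path costs $\int_0^as-\int_0^b\phi+\int S\,dg_2-\int\Phi\,dg_1$. Replacing $s,\phi$ by $\check s,\hat\phi$ in the last two integrals does not increase this. Those integrals then add up to $b\,s(0)-a\,\phi(0)$ plus a double integral. Its integrand is $\check s'(x)$ if the path passes $x$ before $y$, and $-\hat\phi'(y)$ otherwise. This proves the lower bound. Equality holds for the staircase that traverses the linear segments of $\check s$ and $-\hat\phi$ in order of increasing slope. Along it each signal rests only at hull vertices, where it agrees with its hull.

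If the ranges of $s$ and $\phi$ are disjoint, \eqref{eq:hull} solves the problem. Otherwise, Lemma \ref{lem:L}(b) shows that every optimal path has a point where $S=\Phi$.

\medskip
\textbf{Step 2: The first and last contacts.} Say $s(0)\ge\phi(0)$. For $v\in[\phi(0),s(0)]$, let $p(v)$ be the pair of first times at which $s$ and $\phi$ equal $v$, when both exist. Define $q(w)$ from last times in the same way, for $w$ between $s(1)$ and $\phi(1)$.

Let an optimal path first have $S=\Phi$ at the level $v$. By Lemma \ref{lem:L}(b), $S\ge v\ge\Phi$ until then. Replace this initial part by the coordinatewise minimum $\min\{\gamma,p(v)\}$, followed by a horizontal and a vertical segment. Each time in either signal is now matched to its old value or to $v$, so the cost does not increase. We argue likewise at the other end. Thus some optimal path passes through points $p(v)\le q(w)$.

\medskip
\textbf{Step 3: Rounding.} Choose a set $V$ of $O(k_s+k_\phi+\Delta/\eta)$ levels that contains all turning values and has gaps at most $\eta/4$ within the two intervals of Step 2. Put $v^*=v$ for $v\in V$. Otherwise let $v^*$ be the midpoint of the gap that contains $v$. Rounding is monotone, and it moves each coordinate of $p(v)$ and $q(w)$ within one piece. Therefore $p^*:=p(v^*)\le q^*:=q(w^*)$.

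On the rectangle spanned by $p(v)$ and $p^*$, both signals take values in one interval of length at most $\eta/4$. Replace $\gamma$ by $\min\{\gamma,p^*\}$ before $p(v)$ and by $\max\{\gamma,p^*\}$ after it. Join these two parts through $p^*$ inside the rectangle. A time in a side of the rectangle now has mismatch at most $\eta/4$. For every other time, the matched value changes by at most $\eta/4$. So the cost grows by at most $\eta/2$.

The new path visits $\max\{q(w),p^*\}$, which lies in the rectangle spanned by $q(w)$ and $q^*$. Repeat the operation on the part after $p^*$. We obtain a path through $p^*$ and $q^*$ of cost at most $\CDTW(s,\phi)+\eta$.

\medskip
\textbf{Step 4: Computation.} Say $k_\phi\le k_s$. Add the first coordinates of all possible points $p^*,q^*$ to the seeds of $s$. There are then $O(k_sk_\phi+k_\phi\Delta/\eta)$ nodes. Give each $p^*$ the initial label $C((0,0),p^*)$, and run the procedure of Section \ref{pf:path}. Return the least value of the label of $q^*$ plus $C(q^*,(1,1))$. This is the cost of an actual path. By Step 3 and Proposition \ref{prop:graph}, it is within $\eta$ of the optimum.

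The initial labels are given by \eqref{eq:hull}. As $v^*$ decreases, the prefix of $s$ grows and the prefix of $\phi$ shrinks. The stack algorithm for the hull of a growing prefix makes $O(N+|V|)$ insertions and deletions of segments in total. For $\phi$, record these updates and undo them in reverse order. Keep each set of segments in a balanced tree sorted by slope, with sums of durations and of increments. The effect of one update on the double integral then takes logarithmic time to compute. The costs $C(q^*,(1,1))$ are obtained symmetrically.
\end{proof}

\subsection{The lower bound}\label{pf:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take vectors $a^1,\dots,a^g$ and $b^1,\dots,b^g$ in $\{0,1\}^d$. We describe two signals by their equally spaced samples. Write $[c]$ for a \emph{plateau} of $W$ steps at the value $c$, and define
\begin{align*}
\mathsf X(a)&=[3+a_1],[1],[3+a_2],[1],\dots,[3+a_d],\\
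\mathsf Y(b)&=4-b_1,\ 1,\ 4-b_2,\ 1,\dots,\ 4-b_d.
\end{align*}
Let $\mathsf U$ go from $-1$ to $4$ and back $2gd$ times. Set
\begin{align*}
s&=-1,\ \mathsf X(a^1),\ -1,\ \mathsf X(a^2),\ \dots,\ \mathsf X(a^g),\ -1,\\
\phi&=\mathsf U,\ [-1],\ [0],\ \mathsf Y(b^1),\ [0],\ \dots,\ \mathsf Y(b^g),\ [0],\ [-1],\ \mathsf U.
\end{align*}
Then $k_s,k_\phi=O(gd)$ and $N=O(gdW)$. Every plateau has duration at least $\ell=\Omega(1/(gd))$. The total time outside plateaus is $O(d/W)$.

\medskip
\textbf{An orthogonal pair gives cost $O(d/W)$.} Suppose $a^i\perp b^j$. It suffices to cross every plateau while the other signal rests at the same value. The first copy of $\mathsf U$ supplies these values for all plateaus before $\mathsf X(a^i)$. Next, $s$ rests at $-1$ and then at $0$, while $\phi$ advances to $\mathsf Y(b^j)$. Since $3+a^i_l\le4-b^j_l$ for all $l$, this block supplies the values for $\mathsf X(a^i)$. Then $s$ rests at $0$ and at $-1$ for the remaining plateaus of $\phi$. The second copy of $\mathsf U$ serves the rest of $s$.

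\medskip
\textbf{Cost below $\ell/2$ gives an orthogonal pair.} On such a path, every plateau has a \emph{witness}: a point with the relevant coordinate in the plateau and with $|S-\Phi|<1/2$. At the witnesses of the two plateaus $[-1]$ we have $S<-1/2$. Between them, at the witnesses of the plateaus $[0]$, we have $|S|<1/2$. So the path crosses a whole block $\mathsf X(a)$ between the witnesses of the two plateaus $[-1]$.

On this block $s\ge1$, so no witness of a plateau of $\phi$ falls within it. Its own witnesses have $\Phi>1/2$. They therefore lie between two consecutive plateaus $[0]$, which enclose a single block $\mathsf Y(b)$. They alternate between $\Phi>5/2$ and $\Phi<3/2$, and $\{\phi>5/2\}$ has exactly $d$ components there. Thus the $l$-th high witness lies in the $l$-th component. This gives $4-b_l>3+a_l-1/2$ for every $l$, so $a\perp b$.

\medskip
\textbf{Conclusion.} The ratio between the two cases is $\Omega(W/(gd^2))$. Given two sets of $n$ vectors, split each into groups of $g=\lceil n^\theta\rceil$ vectors, repeating vectors if necessary. Put $W=g^{\lceil3/\varepsilon\rceil}$. For large $n$ the ratio exceeds $N^{1-\varepsilon}$. Each signal depends on one group only. For a sufficiently small constant $\theta>0$, building and preprocessing all the signals takes $O(n^{3/2})$ time. The supposed algorithm then compares all pairs of groups in time
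\[
(n/g)^2g^{2-2\varepsilon+o(1)}=n^{2-2\varepsilon\theta+o(1)},
\]
contradicting OVH.
\end{proof}

\section{Appendix: Range Queries for Isotonic Regression}\label{sec:app}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]\,

\textbf{Prefix areas.} Let $Q(t,v)=\int_0^t|s-v|$. Then $P(t)=Q(t,s(t))$, and the right derivative of $Q$ in $v$ is $-G_v(t)$. The contribution of one linear segment to $Q$ is piecewise quadratic in $v$, with at most two breakpoints. Insert the segments in time order into a search tree keyed by these breakpoints, storing sums of the changes in the three coefficients. Keep all versions of the tree by path copying \cite{dsst}. This takes $O(N\log N)$ operations. It gives $Q(t,v)$ and $G_v(t)$ in $O(\log N)$ operations, the segment containing $t$ being treated directly.

\medskip
\textbf{One increasing interval.} Let $s$ be nondecreasing on an interval $X$, possibly a point. Let $t_X(v)$ be the last point of $X$ with $s\le v$, or the left endpoint if there is none. It is found by binary search, and $m_X(v)=G_v(t_X(v))$.

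The continuous function $-Q(t_X(v),v)$ is an antiderivative of $m_X$. Indeed, outside finitely many levels, either $t_X$ is locally constant or $\partial_tQ=|s(t_X(v))-v|=0$. So $m_X$ and its integrals can be evaluated in $O(\log N)$ operations. Moreover, $m_X$ is affine between consecutive sample values, once the values of $s$ at the ends of $X$ are included among them.

\medskip
\textbf{Many pieces.} Build a balanced tree over the increasing pieces. At each vertex, store the lower envelope of the functions $m_X$ of its pieces. By \eqref{eq:order}, the envelope can be represented as a list of level intervals in which each piece appears at most once, in time order. Store also the integral of the envelope up to each breakpoint. The envelope and its integrals can then be evaluated in $O(\log N)$ operations.

Consider two such envelopes, one belonging to times that precede those of the other. By \eqref{eq:order}, their difference changes sign at most once. Binary searches through the sample values and the two lists of breakpoints either locate the change or reduce it to one linear equation. This takes $O(\log^2N)$ operations. Each stored envelope is built from those of its children with one such computation, so preprocessing takes $O(N\log^2N)$ operations in all.

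\medskip
\textbf{A query.} On a decreasing piece, $G_v$ is concave in time and is minimized at an endpoint. Therefore $m_{[x,x']}$ is the minimum of $O(\log N)$ stored envelopes and at most two further functions $m_X$. These correspond to the partial increasing pieces, or single points, at $x$ and $x'$.

Scan these functions in time order, keeping their lower envelope on a stack. By \eqref{eq:order}, each new function replaces a final interval of levels, possibly empty. So the scan computes $O(\log N)$ sign changes. Adding the integrals of the resulting parts over $[u,u']$ gives $K(x,x';u,u')$ in $O(\log^3N)$ operations.
\end{proof}

\end{document}
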